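# Optimal Bits Budgets for Nonparametric Testing under Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements often have to be compressed as they are produced, before one knows which hypotheses will be tested. We determine how many bits must be kept in order to test a regression function in a Sobolev class of order $m$. Li, Liu, Xu and Shang (2024) attain the minimax rate of testing $n^{-2m/(4m+1)}$ with about $n^{3/(4m+1)}\log n$ bits. We show that order $\log n$ bits of storage are necessary and sufficient when the quantizer knows the null function. When the null function is any member of the Sobolev ball and is disclosed only after quantization, the optimal squared separation rate with $B\ge\log^2n$ bits is
$$n^{-4m/(4m+1)}+n^{-2m/(2m+1)}B^{-1/2}.$$
Minimax testing then takes exactly order $n^{4m/((2m+1)(4m+1))}$ bits, polynomially fewer than minimax estimation. The upper bounds are attained in one pass under a fourth moment condition, and the test statistic is asymptotically normal above the threshold. We also treat null classes of other smoothness orders, unknown smoothness, and deterministic quantizers.

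## 1. Introduction

A sensor with little memory or bandwidth cannot retain its raw measurements. It keeps a short digital record, and every later analysis must work from that record. One wants to know how short the record can be before inference suffers, and how fast the loss grows below that length.

Three lines of work bear on this question. The first concerns estimation. Zhu and Lafferty (2018) showed that minimax estimation over a Sobolev ball of order $m$ takes order $n^{1/(2m+1)}$ bits; see Szabó and van Zanten (2020) for distributed versions. The second concerns testing a null hypothesis that all parties know, with data spread over many machines (Acharya et al., 2020; Szabó et al., 2023; Canonne and Nimitt, 2026). In a related direction, Liu et al. (2018) found that their kernel ridge regression test needs order $n^{2/(4m+1)}$ real-valued random projections. The third line concerns two parties comparing their data: Andoni et al. (2019) used sketches to test closeness of discrete distributions, and Hadar et al. (2019) determined the communication needed to estimate a correlation.

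The closest work is Li et al. (2024). They consider the model
$$y_i=g_0(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
in which observations are quantized as they arrive, and the hypothesis
$$H_0:\ g_0=g_*.\tag{2}$$
Their main theorem shows that quantized local averages attain the minimax rate of testing $n^{-2m/(4m+1)}$ of Ingster (1993) once the budget $B$ is of order $n^{3/(4m+1)}\log n$. They do not prove a lower bound on $B$.

To identify the optimal budget, one must specify what is charged and what the quantizer knows. If it knows $g_*$ and only its final message is charged, it can run the classical test and send one bit. We therefore charge everything stored between observations, and we tell the quantizer only that $g_*$ belongs to a Sobolev ball of order $s$ and radius $\tau$. A known null, which Li et al. reduce to $g_*=0$ by centering, is the case $\tau=0$. The case $\tau>0$ describes a record that must serve hypotheses formulated later.

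We make three contributions. First, we construct a one-pass quantizer and a test whose separation rate is optimal up to a constant for every $B\ge\log^2n$. The matching lower bound holds even for quantizers with unlimited working memory and shared randomness. Second, we prove that order $\log n$ bits of storage are needed for the minimax rate even when the null is known. Together these results give the exact order of the budget for all $m,s\ge1$. Third, we obtain a normal null limit, an adaptive test, and a deterministic quantizer. Table 1 summarizes the two main cases.

| Task | Bits | $m=1$ | $m=2$ |
|---|---|---|---|
| Testing, Li et al. (2024), sufficient | $n^{3/(4m+1)}\log n$ | $n^{3/5}\log n$ | $n^{1/3}\log n$ |
| Estimation, exact order | $n^{1/(2m+1)}$ | $n^{1/3}$ | $n^{1/5}$ |
| **Testing, null disclosed later ($s=m$), exact order** | $n^{4m/((2m+1)(4m+1))}$ | $n^{4/15}$ | $n^{8/45}$ |
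| **Testing, null known, exact order** | $\log n$ | $\log n$ | $\log n$ |

*Table 1: Budgets for attaining the minimax rate. The last two rows are proved here.*

Section 2 describes the quantizer and the test. Section 3 gives their properties and the lower bounds. Section 4 contains extensions, and Section 5 discusses limitations. The proofs, with an account of the techniques they borrow, are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\|\cdot\|_2$ for the Euclidean norm. For a function $g$, let $\mathbf g=(g(i/n))_{i\le n}$. For $x\ge1$, let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. Logarithms are natural. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed model parameters and the error probabilities, but never on $n$, $B$, $g_0$ or $g_*$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

## 2. Methodology

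We first recall a test based on the full data, and then show how to recover its statistic from a short record.

### 2.1 Review of the Classical Projection Test

Let $\varphi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$ and $\varphi_{2k}(x)=\sqrt2\sin(2\pi kx)$. For $f=\sum_\nu f_\nu\varphi_\nu$, put
$$|f|_m^2=\sum_{k\ge1}(2\pi k)^{2m}(f_{2k-1}^2+f_{2k}^2),\qquad S^m_\rho=\{f:|f|_m\le\rho\}.$$
Fix real numbers $m,s\ge1$, $\rho,\bar\sigma>0$, $\tau\ge0$ and $\kappa\ge3$.

**Condition (A).** The $\epsilon_i$ are iid with $E\epsilon_i=0$, $E\epsilon_i^2=1$ and $E\epsilon_i^4\le\kappa$. The unknown $\sigma$ lies in $(0,\bar\sigma]$. Moreover, $g_*\in S^s_\tau$ and $f:=g_0-g_*\in S^m_\rho$.

Let $r=\lceil\max(m,s)\rceil$. The cells of level $j$ are the sets $\{i:(a-1)2^{-j}<i/n\le a2^{-j}\}$, $1\le a\le 2^j$. Let $P_j$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are polynomials of degree less than $r$ on each such cell. We use only levels with $2^j\le n^{2/5}$, so $P_j$ has rank $r2^j$ for large $n$. The ranges of the $P_j$ are nested.

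The classical statistic at level $J$, with the variance estimator of Rice (1984), is
$$T^{\rm full}=\|P_J(y-\mathbf g_*)\|_2^2-r2^J\widehat\sigma^2,\qquad \widehat\sigma^2=\frac1{2(n-1)}\sum_{i=2}^n(y_i-y_{i-1})^2.$$

### 2.2 Quantization by Sketching and Hashing

A *$B$-bits encoder* is a possibly randomized map from $y$ to a message $M\in\{0,1\}^B$ that does not depend on $g_*$. A test is a possibly randomized measurable function of $(M,g_*)$. The encoder is *one-pass* if $M=M_n$, where $M_0$ is fixed and $M_i\in\{0,1\}^B$ is drawn from a distribution depending only on $(i,M_{i-1},y_i)$. The program and the clock are free, but a stored random seed is charged.

Our encoder uses a power of two $c$ and levels $L,J$ with $c\le2^L\le2^J$, chosen in Section 2.4. The $c$ cells of level $\log_2c$ are called *blocks*. Define $G=P_J-P_L$ and
$$W=\sum_{j=L+1}^J2^{-3(j-L)/4}(P_j-P_{j-1}),\qquad v=\sum_{j=L+1}^J2^{3(j-L)/4}(P_j-P_{j-1})\mathbf g_*.$$
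The construction rests on the identity
$$\|P_J(y-\mathbf g_*)\|_2^2=\|Gy\|_2^2-\|G\mathbf g_*\|_2^2+\|P_L(y-\mathbf g_*)\|_2^2-2\langle W(y-\mathbf g_*),v\rangle.\tag{3}$$
The encoder can compute the first term and the analyst the second. Only the last two terms need a sketch. The weights make both ${\rm tr}(W^2)$ and $\|v\|_2^2$ at most of order $2^L$, so the sketching error is governed by $2^L$ even when $2^J$ is much larger.

Let $\xi_{l,i}$, for $l\le c$ and $i\le n$, be four-wise independent uniform signs. They can be generated from a seed of $O(\log n)$ bits (Alon et al., 1999). Define the $c^2\times n$ matrix $R$, the $3c^2\times n$ matrix $\Gamma$ and the step $\Delta$ by
$$R_{(a,l),i}=c^{-1/2}\xi_{l,i}\,I(i\in\text{block }a),\qquad \Gamma=\begin{pmatrix}RP_L\\RP_L\\RW\end{pmatrix},\qquad\Delta=\frac{2^{L/2}}c.$$
Since $P_L$ and $W$ are block diagonal, each row of $\Gamma$ is supported on one block, and each block has $3c$ rows.

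Let $[x]_\Delta$ denote $x$ rounded at random to one of the two neighboring multiples of $\Delta$, so that its mean is $x$. Every rounding uses fresh randomness. Define $q\in\mathbb Z^{3c^2}$ by
$$\Delta q_k=\Big[\sum_i[\Gamma_{ki}y_i]_{\Delta/n}\Big]_\Delta.\tag{4}$$
Finally, fix an integer $\Lambda\ge2$ and a prime $p$ between $n^4(18\Lambda)^{2c^2}$ and twice that number. For $h$ uniform on $\{0,\dots,p-1\}$, define the hash $\mathcal H(q)=\sum_kq_kh^k\bmod p$.

**Algorithm 1: One-pass quantization.**

1. Draw and store the seed of $R$ and the key $h$.
2. While reading a block, accumulate its $3c$ inner sums in (4).
3. At the end of the block, form the corresponding $q_k$, add their terms to the running hash, and erase the sums.
4. In parallel, compute $\widetilde Y$ and $\widetilde\sigma^2$ with $|\widetilde Y-\|Gy\|_2^2|\le1$ and $|\widetilde\sigma^2-\widehat\sigma^2|\le1/n$.
5. If some $|y_i|>n$, stop and output "overflow". Otherwise output the seed, $h$, $\mathcal H(q)$, $\widetilde Y$ and $\widetilde\sigma^2$.

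By Lemma 13, the algorithm stores $O(c^2+c\log n)$ bits and outputs $O(c^2+\log n)$ bits.

### 2.3 $B$-bits Nonparametric Testing

Given $g_*$, the analyst forms the candidate set
$$\mathcal C=\{q'\in\mathbb Z^{3c^2}:\|\Delta q'-\Gamma\mathbf g_*\|_2^2\le\Lambda2^L\}.$$
The test rejects after an overflow. It also rejects unless exactly one candidate has the stored hash. Otherwise that candidate is used as $q$. Split $\Delta q=(z_1,z_2,z_3)$ according to the three parts of $\Gamma$ and, following (3), set
$$T=\widetilde Y-\|G\mathbf g_*\|_2^2+\langle z_1-RP_L\mathbf g_*,\,z_2-RP_L\mathbf g_*\rangle-2\langle z_3-RW\mathbf g_*,\,Rv\rangle-r2^J\widetilde\sigma^2.\tag{5}$$
The two independent roundings $z_1$ and $z_2$ remove the rounding bias from the quadratic term. With $\omega=2^L/c$, the test rejects when
$$T>K(2^{J/2}+\omega).\tag{6}$$
For large budgets, (6) can be replaced by the calibrated rule
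$$T>\Phi^{-1}(1-\alpha)\,\widetilde\sigma^2\sqrt{2r2^J},\tag{7}$$
where $\Phi$ is the standard normal distribution function.

### 2.4 Choice of $c$, $L$ and $J$ Given $B$

Put
$$d=n^{2/(4m+1)},\qquad D=(n\tau^2)^{1/(2s+1)},\qquad d_c=(nc)^{1/(2m+1)}.$$
Here $d$ is the dimension used by the classical test. The quantity $D$ is the frequency beyond which every admissible null is below the noise level. For a constant $b$ and $B\ge b\log n$, take
$$c=\Big\lfloor\min\Big\{\sqrt{B/b},\ \frac B{b\log n},\ d\Big\}\Big\rfloor_2.\tag{8}$$
Choose the levels as follows.

* **Case I:** if $D<\min(d_c,d)$, take $2^L=\lfloor\max(D,c)\rfloor_2$ and $2^J=\lfloor d\rfloor_2$.
* **Case II:** otherwise, take $2^L=2^J=\lfloor\min(d_c,d)\rfloor_2$.

The constants $\Lambda$ and $K$ are set by the level $\alpha$ in Theorem 2. Then $b$ is taken large enough for Algorithm 1 to be a one-pass $B$-bits encoder.

## 3. Asymptotic Theory

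Our results are expressed through
$$\delta_n(c)^2=\frac{\sqrt d}n+\frac{\min(D,d_c)}{nc},\qquad \delta_{n,B}=\delta_n(\sqrt B),\qquad B_n^*=\frac{\min(D,d)^2}d.\tag{9}$$
In the analysis, $T$ denotes (5) evaluated at the true $q$ from (4). After an overflow, we define it using the exact values $\|Gy\|_2^2$ and $\widehat\sigma^2$.

### 3.1 Recovery of the Full-Data Statistic

**Theorem 1.** *Suppose that Condition (A) holds, $B\ge b\log n$, and $n$ is large. Then*
$$E(T-T^{\rm full})^2\le C\big(\omega^2+\omega\|\mathbf f\|_2^2+c^{-1}\|\mathbf f\|_2^4\big).$$
*Under $H_0$, we also have $P(q\notin\mathcal C)\le C/(\Lambda^2c)$ whenever $\Lambda\ge C$. The constant $C$ does not depend on $\Lambda$, $K$ or $b$.*

The null standard deviation of $T^{\rm full}$ is of order $2^{J/2}$. Quantization is therefore harmless once $c\gtrsim2^{L-J/2}$, and this costs about $2^{2L-J}$ bits.

### 3.2 Behavior of the Test under $H_0$

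**Theorem 2.** *Suppose that Condition (A) holds, and let $\alpha\in(0,1)$.*

*(i) There are constants $\Lambda$ and $K$ such that, for all large $n$, all $B\ge b\log n$ and all $g_*\in S^s_\tau$, the test with rule (6) has level at most $\alpha$.*

*(ii) Let $B\gg B_n^*+\log n$, and fix $\sigma$ and the error distribution. Under $H_0$, along any sequence of nulls in $S^s_\tau$,*
$$\frac T{\widetilde\sigma^2\sqrt{2r2^J}}\xrightarrow{d}N(0,1),$$
*and the size of the test with rule (7) tends to $\alpha$. Moreover, $T-T^{\rm full}=o_P(2^{J/2})$ whenever $\|g_0-g_*\|=O(n^{-2m/(4m+1)})$.*

Thus, above the threshold, quantization costs no asymptotic local power relative to the full-data projection test.

### 3.3 Power of the Test

**Theorem 3.** *Suppose that Condition (A) holds. For every $\eta>0$ there are constants $b_\eta$, $C_\eta$ and $N_\eta$ such that, for $n\ge N_\eta$ and $B\ge b_\eta\log n$, both rules (6) and (7) satisfy*
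$$\inf_{g_*\in S^s_\tau}\ \inf_{\substack{g_0-g_*\in S^m_\rho\\ \|g_0-g_*\|\ge C_\eta\delta_n(c)}}P(\text{reject }H_0)\ge1-\eta.$$
*If $B\ge\log^2n$, then $\delta_n(c)\asymp\delta_{n,B}$. If $B\ge b_\eta(B_n^*+\log n)$, then $\delta_n(c)\asymp n^{-2m/(4m+1)}$.*

If only the final message is charged, the middle entry of (8) can be dropped. The same proof then gives the rate $\delta_{n,B}$ for all $B\ge b_\eta\log n$.

For $s=m$ and $\tau>0$, the rate is
$$\delta_{n,B}^2\asymp n^{-4m/(4m+1)}+n^{-2m/(2m+1)}B^{-1/2}.$$
By comparison, the separation rate of Li et al. (2024) is no smaller than $B^{-m}$ when $B\lesssim n^{1/(2m+1)}$. Our test reaches the minimax rate inside that range.

### 3.4 Lower Bounds

The next two theorems hold even if $\sigma$ is known and the encoder and the analyst share a free random seed, independent of the data and of $g_*$.

**Theorem 4.** *Let $\epsilon_i\sim N(0,1)$, fix $\sigma>0$, and let $\alpha+\eta<1$. There is $c_0>0$ such that the following holds for all large $n$ and all $B\ge1$. For every $B$-bits encoder, one-pass or not, and every test of level at most $\alpha$ at each $g_*\in S^s_\tau$,*
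$$\inf_{g_*\in S^s_\tau}\ \inf_{\substack{g_0-g_*\in S^m_\rho\\ \|g_0-g_*\|\ge c_0\delta_{n,B}}}P(\text{reject }H_0)<1-\eta.$$

**Theorem 5.** *Let $\epsilon_i\sim N(0,1)$, fix $\sigma>0$, and let $\alpha+\eta<1$ and $g_*=0$. For every $C>0$ there is $b_0>0$ such that the following holds for large $n$. No test based on a one-pass encoder with $B\le b_0\log n$ has both level at most $\alpha$ and power at least $1-\eta$ against all $g_0\in S^m_\rho$ with $\|g_0\|\ge Cn^{-2m/(4m+1)}$.*

**Corollary 6.** *Fix $\alpha,\eta>0$ with $\alpha+\eta<1$. The smallest budget with which a one-pass encoder attains the separation rate $n^{-2m/(4m+1)}$, uniformly under Condition (A), has exact order*
$$B_n^*+\log n\asymp\begin{cases}\log n,&\tau=0\ \text{ or }\ s\ge2m,\\[2pt] n^{\frac2{2s+1}-\frac2{4m+1}},&\tau>0,\ \ m-\frac14<s<2m,\\[2pt] n^{\frac2{4m+1}},&\tau>0,\ \ s\le m-\frac14.\end{cases}$$

In particular, withholding the null from the encoder does not change the order of the budget if the null is at least twice as smooth as the departures from it.

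## 4. Extensions

### 4.1 Adaptive Testing When the Smoothness Is Unknown

Fix any countable list of parameter values $\pi_j=(m_j,s_j,\rho_j,\tau_j)$, $j\ge1$. For example, the list may contain all values with integer entries.

**Theorem 7.** *There are a one-pass $B$-bits encoder and a test, neither depending on $j$, with the following properties. The level is at most $\alpha$ for every $g_*\in\bigcup_jS^{s_j}_{\tau_j}$. For each $j$, the conclusion of Theorem 3 holds for $\pi_j$, with constants depending on $j$.*

Thus each unknown integer order is handled with its own optimal budget. The adaptive test of Li et al. (2024) searches over integer orders $m\ge m_l$ and requires more than $n^{2/(4m_l+1)}$ bits, whatever the true order. Our constants are not uniform in $j$, so there is no conflict with the price of adaptation over a continuum of orders (Spokoiny, 1996).

### 4.2 Deterministic Quantizers

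**Proposition 8.** *Suppose that $\epsilon_1$ has a density of total variation at most $V$. Every one-pass $B$-bits encoder can be replaced by a deterministic one with the same $B$, so that the law of the message changes by at most $V/(\sigma n)$ in total variation for every $g_0$. The replacement does not depend on the density.*

For such errors and fixed $\sigma$, the upper bounds therefore hold without randomization, up to $O(1/n)$ in the error probabilities.

## 5. Discussion

We have determined the budget for minimax testing in model (1), and the optimal separation rate for every $B\ge\log^2n$. The encoder needs the upper bounds $\bar\sigma$ and $\kappa$. The guarantees apply to each null chosen independently of the message, and not simultaneously to all nulls.

Two questions remain open. First, exhaustive search over $\mathcal C$ takes time exponential in $c^2$. Storing $q$ in place of its hash gives a polynomial-time procedure with $O(c^2\log n)$ bits, which is minimax with $O((1+B_n^*)\log n)$ bits. It would be useful to remove this logarithm with an efficient decoder. Second, when $B_n^*\to\infty$ and $\log n\lesssim B\le\log^2n$, our one-pass upper bound on the separation may exceed the lower bound by a factor of up to $(\log n)^{1/4}$.

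## Appendix A. Structure of the Proofs

* Theorems 1–3 follow from identity (3) and Lemmas 9–13. Lemma 11 is the variance calculation of Alon et al. (1999), applied block by block. Hashing against a candidate set is the binning idea of Wyner and Ziv (1976).
* Theorem 4 combines the prior of Ingster (1993) with a reduction to testing a correlation. The conditioning on a common component and the information bound in that reduction come from Hadar et al. (2019). We reproduce the argument.
* Theorem 5 rests on Lemma 14, which shows that a small memory retains almost nothing about the square of a long sum. Its telescoping over time scales follows an idea of Braverman et al. (2020). Wu et al. (2026) prove a related bound for the sum itself.
* Proposition 8 is an elementary form of the purification argument of Dvoretzky et al. (1951).

## Appendix B. Notation

For $x\in\mathbb R^n$, $x_{(a)}$ denotes its restriction to block $a$. We write $H$, $I(\cdot\,;\cdot)$ and ${\rm KL}$ for entropy, mutual information and relative entropy, all in nats. Recall that $\omega=2^L/c\ge1$ and $\Delta^2=\omega/c$. For a symmetric matrix $A$, Condition (A) gives
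$${\rm Var}(\epsilon^TA\epsilon)=2\,{\rm tr}(A^2)+(E\epsilon_1^4-3)\sum_iA_{ii}^2\le\kappa\,{\rm tr}(A^2).\tag{10}$$

## Appendix C. Useful Lemmas

**Lemma 9.** *Let $1\le u\le r$ and $2^j\le d$. Then*
$$\|(I-P_j)\mathbf g\|_2^2\lesssim n2^{-2uj}|g|_u^2,\qquad\big|\,\|\mathbf g\|_2-\sqrt n\|g\|\,\big|\le|g|_u/\sqrt n.$$
*Also $\sup|g|\le\|g'\|\le|g|_u$.*

*Proof.* The last claim holds because $g$ has mean zero and $u\ge1$. The step function equal to $g(i/n)$ on $((i-1)/n,i/n]$ is within $\|g'\|/n$ of $g$ in $L^2$, which gives the second claim.

For the first claim, put $l=2^{-j}$ and write $g=g_1+g_2$, where $g_1$ contains the frequencies $k\le2^j$. An interval $U$ of length $l$ contains at most $2nl$ design points. On $U$, the Taylor polynomial of $g_1$ of degree $r-1$ has squared uniform error at most $l^{2r-1}\int_U(g_1^{(r)})^2$. Also $\sup_Ug_2^2\le2l^{-1}\int_Ug_2^2+2l\int_U(g_2')^2$. Summing over the cells gives
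$$n^{-1}\|(I-P_j)\mathbf g\|_2^2\lesssim l^{2r}\|g_1^{(r)}\|^2+\|g_2\|^2+l^2\|g_2'\|^2\lesssim l^{2u}|g|_u^2.\qquad\blacksquare$$

**Lemma 10.** *The choices in Section 2.4 satisfy:*

*(a) $c\le2^L\le2^J\le d$;*

*(b) $n2^{-2mJ}+2^{J/2}+\omega\lesssim n\delta_n(c)^2$;*

*(c) $\|v\|_2^2\lesssim2^L$;*

*(d) if $c\ge\sqrt{B_n^*}$, then $2^J>d/2$ and $\omega\le1+\sqrt{dB_n^*}/c$.*

*Proof.* The quantity $d_c$ increases in $c$, while $d_c/c=nd_c^{-2m}$ decreases. At $c=\sqrt d$ they equal $d$ and $\sqrt d$, respectively. Hence $d_c\ge c\sqrt d$ if $c\le\sqrt d$, and $d_c\ge d\ge c$ otherwise. This proves (a).

For (b), note that $2^{J/2}\le\sqrt d=nd^{-2m}$. There are three situations.

* In Case I, $2^J\asymp d$, $\omega\le1+D/c$ and $D=\min(D,d_c)$.
* In Case II with $d_c<d$, both $n2^{-2mJ}$ and $\omega$ are $O(d_c/c)$, and $d_c=\min(D,d_c)$.
* In Case II with $d_c\ge d$, we have $2^J\asymp d$ and $c\ge\sqrt d$, so $\omega\le\sqrt d$.

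For (c), $v=0$ in Case II. In Case I, Lemma 9, $s\ge1$ and $2^L>D/2$ give
$$\|v\|_2^2\lesssim\sum_{j>L}2^{3(j-L)/2}n\tau^22^{-2sj}\lesssim D^{2s+1}2^{-2sL}\lesssim2^L.$$

Claim (d) is immediate in Case I, where $\sqrt{dB_n^*}=D$. In Case II, the inequality $d_c<d$ would imply $\sqrt{B_n^*}\ge d_c/\sqrt d>c$, which is excluded. Hence $d_c\ge d$, so $D\ge d$ and $\omega\le d/c=\sqrt{dB_n^*}/c$. ∎

**Lemma 11.** *For fixed $x,x'\in\mathbb R^n$,*
$$E\langle Rx,Rx'\rangle=\langle x,x'\rangle,\qquad{\rm Var}\langle Rx,Rx'\rangle\le\frac2c\sum_{a=1}^c\|x_{(a)}\|_2^2\|x'_{(a)}\|_2^2.$$

*Proof.* We have
$$\langle Rx,Rx'\rangle-\langle x,x'\rangle=\frac1c\sum_{l=1}^c\sum_{i<i'}\xi_{l,i}\xi_{l,i'}(x_ix'_{i'}+x_{i'}x'_i),$$
where $i$ and $i'$ lie in the same block. By four-wise independence, the sign products are centered and orthonormal. Now apply $(u+w)^2\le2u^2+2w^2$. ∎

**Lemma 12.** *Under Condition (A),*
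$$E(\widehat\sigma^2-\sigma^2)^2\lesssim1/n,\qquad E(T^{\rm full}-\|P_J\mathbf f\|_2^2)^2\lesssim2^J+\|\mathbf f\|_2^2.$$
*If $H_0$ holds, $J\to\infty$, and $\sigma$ and the error distribution are fixed, then $T^{\rm full}/(\sigma^2\sqrt{2r2^J})\xrightarrow{d}N(0,1)$.*

*Proof.* Let $\nabla$ be the first-difference matrix, so that $2(n-1)\widehat\sigma^2=\|\nabla y\|_2^2$. Its operator norm is at most 2, ${\rm tr}(\nabla^T\nabla)=2(n-1)$, and $\|\nabla\mathbf g_0\|_2^2\le\|g_0'\|^2/n\le(\rho+\tau)^2/n$. Expanding the square and using (10) gives the first bound. The second follows from (10), $2^J\le n$ and
$$T^{\rm full}-\|P_J\mathbf f\|_2^2=2\sigma\langle P_J\mathbf f,\epsilon\rangle+\sigma^2(\|P_J\epsilon\|_2^2-r2^J)-r2^J(\widehat\sigma^2-\sigma^2).$$

For the limit, the last term is $O_P(2^J/\sqrt n)=o_P(2^{J/2})$. Write $\|P_J\epsilon\|_2^2=\sum_{a\le2^J}\chi_a$, where $\chi_a=\sum_{l\le r}\langle u_{a,l},\epsilon\rangle^2$ and $(u_{a,l})_l$ is an orthonormal polynomial basis on cell $a$. The $\chi_a$ are independent with mean $r$.

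The cell sizes tend to infinity, so the normalized Gram matrix of the rescaled monomials on a cell converges to the nonsingular Hilbert matrix. Hence all squared entries of $u_{a,l}$ are $O(2^J/n)=o(1)$. By (10), ${\rm Var}(\chi_a)=2r+o(1)$ uniformly in $a$. Along any sequence of indices, $\langle u_{a,l},\epsilon\rangle$ converges in law to $N(0,1)$ and its fourth moment converges to 3. Its fourth power is therefore uniformly integrable along that sequence, and so is $\chi_a^2$. This gives Lindeberg's condition. ∎

**Lemma 13.** *For fixed $\Lambda$ and large $n$, Algorithm 1 stores $O(c^2+c\log n)$ bits and outputs $O(c^2+\log n)$ bits. Under Condition (A), there is an event $\mathcal E$ of probability $1-O(1/n)$ on which no overflow occurs, the analyst recovers $q$ if $q\in\mathcal C$, and the test rejects if $q\notin\mathcal C$.*

*Proof.* Suppose that all $|y_i|\le n$. The rows of $\Gamma$ have norm at most $\sqrt n$, and $\Delta\ge c^{-1/2}\ge n^{-1/2}$. Thus every partial sum in (4) is a multiple of $\Delta/n$ of absolute value at most $n^2+\Delta$. It takes $O(\log n)$ bits, and only $3c$ such sums are kept at once. The key and the hash take $O(\log p)=O(c^2+\log n)$ bits.

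Next, $\|Gy\|_2^2=\|P_Jy\|_2^2-\|P_Ly\|_2^2$, and each of these terms is a sum over consecutive cells of the squares of $r$ linear forms. So step 4 needs $O(r)$ running sums and the previous observation. All are bounded by a fixed power of $n$, and $O(\log n)$ binary digits give the required accuracy. This proves the bit counts.

By Markov's inequality, an overflow has probability $O(n^{-3})$. The unit cubes centered at the points of $\mathcal C$ lie in a ball of radius $c\sqrt\Lambda+c\sqrt3/2\le c\sqrt{3\Lambda}$ in dimension $3c^2$. Comparing volumes,
$$|\mathcal C|\le(2\pi e\Lambda)^{3c^2/2}\le(18\Lambda)^{2c^2}.$$
Without overflow and for large $n$, the coordinates of $q$ and of all candidates are at most $n^3<p/2$ in absolute value. For a candidate $q'\ne q$, the difference $\mathcal H(q')-\mathcal H(q)$ is then a nonzero polynomial in $h$ modulo $p$, of degree at most $3c^2$. Since $h$ is independent of $(q,\mathcal C)$, some such candidate collides with $q$ with probability at most $3c^2|\mathcal C|/p\le1/n$. Let $\mathcal E$ be the event that neither an overflow nor a collision occurs. ∎

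**Lemma 14.** *For all $C_0,\varepsilon>0$ there is $b_1>0$ such that the following holds for large $\ell$. Let a one-pass encoder with $B\le b_1\log\ell$ bits read iid $N(0,1)$ variables $\epsilon_1,\dots,\epsilon_\ell$. Let $S=\sum_iw_i\epsilon_i$, where $\sum_iw_i^2=1$ and $\max_iw_i^2\le C_0/\ell$. Then*
$$E\big(E[S^2-1\mid M_\ell]\big)^2\le\varepsilon.$$

*Proof.* *Step 1: a time scale at which the encoder forgets.* Set $M_t=M_0$ for $t<0$. For $t\le t'\le t''$, the Markov property gives
$$0\le I\big(M_{t''};(\epsilon_i)_{t<i\le t'}\mid M_t\big)\le H(M_{t''}\mid M_t)-H(M_{t''}\mid M_{t'}).\tag{11}$$
Fix an integer $k\ge2$. Put $U=\lfloor\log\ell/(2\log k)\rfloor$ and $\gamma=B\log2/U$. For each $t$, the numbers
$$\iota(t,u)=H(M_t\mid M_{t-k^u})-H(M_t\mid M_{t-k^{u-1}}),\qquad1\le u\le U,$$
are nonnegative, and their sum telescopes to at most $B\log2$. Hence some $u$ satisfies $\sum_{t=1}^{\ell}\iota(t,u)\le\gamma\ell$. Put $\lambda=k^u\le\sqrt\ell$. Some residue class modulo $\lambda$, with members $t_0<\dots<t_N$ in $\{1,\dots,\ell\}$, then satisfies $\sum_j\iota_j\le\gamma\ell/\lambda$, where $\iota_j=\iota(t_j,u)$.

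For $1\le j\le N$, define
$$S_j=\sum_{t_{j-1}<i\le t_j-\lambda/k}w_i\epsilon_i,\qquad V_j={\rm Var}(S_j)\le C_0\lambda/\ell.$$
Then $\sum_jV_j\le1$ and $\sum_jV_j\iota_j\le C_0\gamma$. The sum $S'=\sum_jS_j$ omits at most $2\lambda+\ell/k$ indices, so
$${\rm Var}(S-S')\le\zeta:=C_0(2/\sqrt\ell+1/k).$$

*Step 2: conditional moments.* Let $\mathcal F$ be generated by $M_{t_0},\dots,M_{t_N}$ and $M_\ell$. The joint law of the inputs and these states factors over the intervals $(t_{j-1},t_j]$. Given $\mathcal F$, the $S_j$ are therefore independent, and the law of $S_j$ depends only on $(M_{t_{j-1}},M_{t_j})$. Since $S_j$ is independent of $M_{t_{j-1}}$, (11) shows that this conditional law has expected relative entropy at most $\iota_j$ from $N(0,V_j)$. Terms with $V_j=0$ may be discarded.

Suppose that a law with mean $a$ and second moment $x$ has relative entropy $\iota$ from $N(0,1)$. Since the Gaussian maximizes entropy at a given variance,
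$$2\iota\ge x-1-\log(x-a^2)\ge\max\{a^2,(\sqrt x-1)^2\}.$$
Writing $\mu_j=E[S_j\mid\mathcal F]$ and using Jensen's inequality, we obtain
$$E\mu_j^2\le2V_j\iota_j,\qquad E\big|E[S_j^2\mid\mathcal F]-V_j\big|\le V_j\big(2\sqrt{2\iota_j}+2\iota_j\big).$$
The $\mu_j$ are martingale differences, because $E[\mu_j\mid M_{t_0},\dots,M_{t_{j-1}}]=E[S_j\mid M_{t_{j-1}}]=0$. Consequently
$$E\Big|\sum_{j\ne j'}\mu_j\mu_{j'}\Big|\le E\Big(\sum_j\mu_j\Big)^2+\sum_jE\mu_j^2\le4C_0\gamma.$$
Conditional independence and the Cauchy–Schwarz inequality now give
$$E\Big|E[S'^2\mid\mathcal F]-\sum_jV_j\Big|\le2\sqrt{2C_0\gamma}+6C_0\gamma.$$

*Step 3: conclusion.* Put $X=E[S^2-1\mid M_\ell]$. Expanding $S=S'+(S-S')$ gives
$$E|X|\le2\sqrt{2C_0\gamma}+6C_0\gamma+2\sqrt\zeta+2\zeta.$$
This is arbitrarily small if we take $k$ large, then $b_1$ small, then $\ell$ large. Finally, $EX^4\le E(S^2-1)^4=60$, and $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$. ∎

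## Appendix D. Proofs of the Main Theorems

**Proof of Theorem 1.** Let $A\in\{P_L,W\}$. Then $A$ is block diagonal and $0\le A\le I$. The trace of $A^2$ on each block is at most
$$\frac rc\sum_{j\ge L}2^j2^{-3(j-L)/2}\lesssim\omega.$$
By (10) and $\omega\ge1$,
$$E\|(A\epsilon)_{(a)}\|_2^4\lesssim\omega^2,\qquad{\rm Var}\|A\epsilon\|_2^2\lesssim2^L.\tag{12}$$

Put $x=P_L(y-\mathbf g_*)$, $x'=W(y-\mathbf g_*)$ and $e=(e_1,e_2,e_3)=\Delta q-\Gamma y$. Given $(y,R)$, the coordinates of $e$ are independent, centered and bounded by $2\Delta$. By (3) and (5),
$$\begin{aligned}T-T^{\rm full}={}&\big(\|Rx\|_2^2-\|x\|_2^2\big)-2\big(\langle Rx',Rv\rangle-\langle x',v\rangle\big)\\&+\langle Rx,e_1+e_2\rangle+\langle e_1,e_2\rangle-2\langle e_3,Rv\rangle+e_0,\end{aligned}$$
where $|e_0|\le2$ accounts for step 4 of the algorithm.

By Lemma 11 and (12), the first term has second moment at most
$$\frac2c\sum_aE\|x_{(a)}\|_2^4\lesssim\frac1c\sum_a\big(\|\mathbf f_{(a)}\|_2^4+\omega^2\big)\le\frac{\|\mathbf f\|_2^4}c+\omega^2.$$
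By Lemmas 11 and 10(c), the second moment of the second term is at most a constant times
$$\frac1c\sum_a\big(\|\mathbf f_{(a)}\|_2^2+\omega\big)\|v_{(a)}\|_2^2\lesssim\omega\|\mathbf f\|_2^2+\omega^2.$$
The second moments of the three rounding terms are at most a constant times
$$\Delta^2E\|x\|_2^2+c^2\Delta^4+\Delta^2\|v\|_2^2\lesssim\frac\omega c\big(\|\mathbf f\|_2^2+2^L\big)+\omega^2\lesssim\omega\|\mathbf f\|_2^2+\omega^2.$$
This proves the first claim.

Under $H_0$, since $\|e\|_2^2\le12c^2\Delta^2=12\cdot2^L$,
$$\|\Delta q-\Gamma\mathbf g_*\|_2^2\le4\sigma^2\|RP_L\epsilon\|_2^2+2\sigma^2\|RW\epsilon\|_2^2+24\cdot2^L.$$
By Lemma 11 and (12), each $\|RA\epsilon\|_2^2$ has mean $O(2^L)$ and variance $O(\omega^2+2^L)=O(4^L/c)$. Chebyshev's inequality proves the second claim. ∎

**Proof of Theorem 2.** (i) Under $H_0$, Theorem 1 and Lemma 12 give $ET^2\lesssim\omega^2+2^J$. On $\mathcal E$, rejection requires $q\notin\mathcal C$ or (6). The level is therefore at most $C(n^{-1}+\Lambda^{-2}+K^{-2})$, which is below $\alpha$ for large $\Lambda$, $K$ and $n$.

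(ii) The sequence $B_n^*$ is at most $d$. It is either bounded or of the order of a positive power of $n$. In both cases, (8) and $B\gg B_n^*+\log n$ imply $c\to\infty$ and $\sqrt{B_n^*}/c\to0$. Lemma 10(d) then gives $2^J\asymp d$ and $\omega=o(\sqrt d)$.

If $\|f\|=O(n^{-2m/(4m+1)})$, then $\|\mathbf f\|_2^2=O(\sqrt d)$ by Lemma 9, and Theorem 1 gives $E(T-T^{\rm full})^2=o(d)$. The normal limit now follows from Lemma 12 and Slutsky's theorem. Under $H_0$, the analyst recovers $q$ with probability $1-O(1/n+1/c)\to1$, so the size tends to $\alpha$. ∎

**Proof of Theorem 3.** Put $\Psi=n\delta_n(c)^2\ge1$ and $F=\|\mathbf f\|_2^2$. If $\|f\|\ge C_\eta\delta_n(c)$ with $C_\eta$ large, Lemmas 9 and 10(b) give
$$F\ge C_\eta^2\Psi/2,\qquad\|P_J\mathbf f\|_2^2\ge F-C\Psi.$$
The threshold in (6) is at most $C\Psi$. By Lemma 12, the same holds for the threshold in (7), outside an event of probability $O(1/n)$.

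On $\mathcal E$, the test accepts only if $T$ does not exceed the threshold. For large $C_\eta$, this forces $|T-\|P_J\mathbf f\|_2^2|\ge F/2$. Theorem 1, Lemma 12 and Markov's inequality yield
$$P(\text{accept})\lesssim\frac1n+\frac{\Psi^2+\Psi F}{F^2}+\frac1c\lesssim\frac1n+\frac1{C_\eta^2}+\frac1c.$$
By (8), $P(\text{accept})\le\eta$ once $C_\eta$, $b_\eta$ and $N_\eta$ are large.

If $B\ge\log^2n$, then $c\asymp\min(\sqrt B,d)$. Since $\delta_n(x)^2\asymp\sqrt d/n$ for all $x\gtrsim\sqrt d$, we get $\delta_n(c)\asymp\delta_{n,B}$.

If $B\ge b_\eta(B_n^*+\log n)$, the dichotomy for $B_n^*$ in the proof of Theorem 2 gives $c\gtrsim\sqrt{B_n^*}=\min(D/\sqrt d,\sqrt d)$. Then $\min(D,d_c)/c\lesssim\sqrt d$, so $\delta_n(c)^2\asymp\sqrt d/n=n^{-4m/(4m+1)}$. ∎

**Proof of Theorem 4.** We consider separately the cases in which each term of $\delta_{n,B}^2$ dominates.

*The first term dominates.* Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. For constants $a_1,a_2>0$, put $\theta=a_1d^{-m}$, $N=\lfloor a_2d\rfloor$ and $\ell=\lfloor n/N\rfloor$. With independent uniform signs $\xi_j$, let
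$$f_\xi(x)=\theta\sum_{j=1}^N\xi_j\,\psi(nx/\ell-j+1).\tag{13}$$
For large $n$, $\theta^2/2\le\|f_\xi\|^2\le\theta^2$. Hölder's inequality for the Fourier coefficients gives
$$|f_\xi|_m\le\|f_\xi\|^{1-m/r}\|f_\xi^{(r)}\|^{m/r}\lesssim\theta N^m\le a_1a_2^m.$$
Thus $f_\xi\in S^m_\rho$ when $a_1a_2^m$ is small.

Under this prior, the $N$ groups of $\ell$ observations are independent. Relative to $g_0=0$, each group has likelihood ratio $\mathcal L=e^{-\mu^2/2}\cosh(\mu S)$. Here $S$ is the normalized sum of the group's observations with weights proportional to $\psi(i/\ell)$, which is standard normal under the null, and
$$\mu^2=\frac{\theta^2}{\sigma^2}\sum_{i\le\ell}\psi(i/\ell)^2,\qquad N\mu^4\lesssim a_1^4/a_2.\tag{14}$$
Since $E\mathcal L^2=\cosh(\mu^2)$, the $\chi^2$-divergence for the full data is at most $\exp(N\mu^4/2)-1$. Take $a_2=1$ and $a_1$ small, so that the total variation distance is below $1-\alpha-\eta$. As $\|f_\xi\|\ge a_1\delta_{n,B}/2$ in this case, the claim follows with $g_*=0$.

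*The second term dominates.* Now $N_0:=\min\{D,(n\sqrt B)^{1/(2m+1)}\}\ge\sqrt d\to\infty$. For a small constant $a_3>0$, put
$$N=2\lfloor a_3N_0\rfloor,\qquad t=\frac{t_0}{\sqrt B},\qquad t_0=\frac{1-\alpha-\eta}8.$$
For $\beta\in\mathbb R^N$, let $g_\beta=\sigma n^{-1/2}\sum_{\nu\le N}\beta_\nu\varphi_\nu$. Draw independent standard normal vectors $\beta_*,\beta'\in\mathbb R^N$, and set $g_*=g_{\beta_*}$ and $g_0=g_\beta$, where
$$\beta=\beta_*\ \text{ under }\mathbb P_0,\qquad\beta=(1-t)\beta_*+\sqrt{2t-t^2}\,\beta'\ \text{ under }\mathbb P_1.$$
With probability $1-o(1)$, $\|\beta_*\|_2^2\le2N$, and then
$$|g_*|_s^2\le2\sigma^2\pi^{2s}N^{2s+1}/n\le\tau^2$$
for small $a_3$. Under $\mathbb P_1$, the coordinates of $\beta-\beta_*$ are iid centered normal with variance $2t$. So, with probability $1-o(1)$ and for small $a_3$,
$$|g_0-g_*|_m^2\le4\sigma^2\pi^{2m}tN^{2m+1}/n\le\rho^2,\qquad\|g_0-g_*\|^2\ge\sigma^2tN/n\gtrsim\delta_{n,B}^2.$$
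Let $U$ be the shared seed. It remains to show that the laws of $(M,U,\beta_*)$ under $\mathbb P_0$ and $\mathbb P_1$ are within $2t_0$ in total variation.

Since $N\lesssim n^{1/3}$, the vectors $(\varphi_\nu(i/n)/\sqrt n)_{i\le n}$, $\nu\le N$, are orthonormal. The data therefore consist of $X=\beta+Z$, with $Z$ standard normal, and of independent noise that can be absorbed into the encoder's randomization. The vectors $X/\sqrt2$ and $\beta_*$ are standard normal under both laws. Their coordinatewise correlation is $r_0=1/\sqrt2$ under $\mathbb P_0$ and $r_1=(1-t)/\sqrt2$ under $\mathbb P_1$. We may thus represent them as
$$X/\sqrt2=\sqrt{r_1}\,Z_0+\sqrt{1-r_1}\,X',\qquad\beta_*=\sqrt{r_1}\,Z_0+\sqrt{1-r_1}\,Y',$$
where $Z_0,X',Y'$ are standard normal and $Z_0$ is independent of $(X',Y')$. Under $\mathbb P_1$, $X'$ and $Y'$ are independent. Under $\mathbb P_0$, $Y'=\varrho X'+\sqrt{1-\varrho^2}Z'$ for an independent standard normal $Z'$, with $\varrho=(r_0-r_1)/(1-r_1)\le3t$.

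The law of $(M,U,Z_0)$ is the same in both cases, and under $\mathbb P_1$ this triple is independent of $Y'$. The relative entropy from $\mathbb P_0$ to $\mathbb P_1$ of $(M,U,Z_0,Y')$ therefore equals $I(M;Y'\mid U,Z_0)$, computed under $\mathbb P_0$.

We use Lieb's form of the entropy power inequality (Dembo et al., 1991). For independent vectors $V_1,V_2$ with finite differential entropies $\mathsf h$,
$$\mathsf h\big(\varrho V_1+\sqrt{1-\varrho^2}\,V_2\big)\ge\varrho^2\mathsf h(V_1)+(1-\varrho^2)\mathsf h(V_2).$$
Apply it to $X'$ and $Z'$ conditionally on $(M,U,Z_0)$, and subtract both sides from the entropy of a standard normal vector. This gives
$$I(M;Y'\mid U,Z_0)\le\varrho^2I(M;X'\mid U,Z_0)\le9t^2B\log2=9t_0^2\log2.$$
By Pinsker's inequality, the total variation distance is at most $2t_0$. A test with level $\alpha$ and power $1-\eta$ would require a distance of at least $8t_0-o(1)$, a contradiction. ∎

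**Proof of Theorem 5.** Use the prior (13) with $a_1=2C$, and with $a_2$ small enough that $f_\xi\in S^m_\rho$. Then $\|f_\xi\|\ge Cn^{-2m/(4m+1)}$. By (14), $N\mu^4\le C_1$ for a constant $C_1$, so $\mu\to0$. Also $\log\ell\ge\frac12\log n$ for large $n$. Condition on the shared seed.

Under the null, $E\mathcal L=1$ and $E[\mathcal L(S^2-1)]=\mu^2$. Hence
$$\mathcal L=1+\frac{\mu^2}2(S^2-1)+\mathcal R,\qquad E\mathcal R^2=\cosh(\mu^2)-1-\frac{\mu^4}2\le\mu^8.$$
Fix a group and the state in which the encoder enters it, and let $M'$ be the state in which it leaves. Given $\varepsilon>0$, apply Lemma 14 with $C_0=2\sup\psi^2$, and take $b_0=b_1/2$. The $\chi^2$-divergence of the law of $M'$ under the prior from its law under the null is
$$E\big(E[\mathcal L-1\mid M']\big)^2\le\mu^4\varepsilon/2+2\mu^8.$$

Under both laws, the states at the group boundaries form a Markov chain, and the last $n-N\ell$ observations are pure noise. By the chain rule and ${\rm KL}\le\chi^2$, the relative entropy between the two laws of $M_n$ is at most
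$$N(\mu^4\varepsilon/2+2\mu^8)\le C_1\varepsilon/2+o(1).$$
For small $\varepsilon$, Pinsker's inequality makes their total variation distance less than $1-\alpha-\eta$, uniformly in the seed. ∎

**Proof of Corollary 6.** Sufficiency follows from Theorems 2 and 3. For necessity, Theorem 5 gives $B\gtrsim\log n$. Theorem 4 forces $\delta_{n,B}^2\lesssim\sqrt d/n$. By (9), this means $B\gtrsim D^2/d$ or $B\gtrsim d$, and hence $B\gtrsim B_n^*$. The three cases follow by comparing the exponents of $D$, $\sqrt d$ and $d$. ∎

**Proof of Theorem 7.** For each $j$, run Algorithm 1 with parameters $\pi_j$, budget $\lfloor2^{-j}B\rfloor$ and level $2^{-j}\alpha$. Run only those copies for which the budget and $n$ meet the requirements of Theorem 2(i). There are finitely many, and together they store at most $B$ bits.

Given $g_*$, apply the test with rule (6) to each running copy for which $g_*\in S^{s_j}_{\tau_j}$, and reject if any of them rejects. The level is at most $\sum_j2^{-j}\alpha\le\alpha$. For fixed $j$, copy $j$ runs once $n$ and $B/\log n$ exceed constants depending on $j$. Its budget is then of order $B$, and Theorem 3 gives the power bound. ∎

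**Proof of Proposition 8.** Let $Q_i(x'\mid x,y)$ be the probability of moving from state $x$ to state $x'$ on reading $y_i=y$. Partition $\mathbb R$ into intervals $U$ of length $n^{-2}$. For each $(i,x)$, divide $U$ into subintervals indexed by $x'$, of lengths $\int_UQ_i(x'\mid x,y)\,dy$. The deterministic encoder moves to $x'$ when $y_i$ falls in the subinterval indexed by $x'$.

Let $p_i$ be the density of $y_i$, and let $\bar p_i$ be its average over each interval $U$. Under $\bar p_i$, the two encoders have identical transition probabilities. Since $p_i$ has total variation at most $V/\sigma$, we have $\int|p_i-\bar p_i|\le V/(\sigma n^2)$. Under $p_i$, the two transitions therefore differ by at most $V/(\sigma n^2)$ in total variation. Summing over the $n$ steps proves the claim. ∎
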